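\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The Exact Price of Unknown Class Priors in Multi-Class Positive-Unlabeled Detection under Class-Wise Error Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-class positive--unlabeled (MPU) learning, labeled data come from $m$ observed classes, and an unlabeled pool also contains an unobserved class. Existing guarantees need the class priors to be known or identifiable. We determine what is possible when they are neither, under the Neyman--Pearson criterion: keep the risk on each observed class below $\alpha$, and detect the unobserved class as often as possible. For $m=1$, priors are known to be unnecessary. For $m=2$, we show that the standard reduction can be no better than guessing. Our main theorem concerns the \emph{detection cost}, which ignores confusions among observed classes. For arbitrary distributions, one classifier with class-wise risk at most $m\alpha$ is as powerful as the best classifier with risk $\alpha$, \emph{simultaneously for all priors compatible with the data distribution}. The factor $m$ is optimal for every $\alpha\le1/m$. For a general cost matrix and small $\alpha$, the optimal factor is $\Theta(m-\tau+1)$, where $\tau$ is the least number of labels that give every observed class a zero-cost label. For the 0--1 cost it tends to $2-1/m$ as $\alpha\to0$. For the detection cost, we also give a learner for VC classes that attains the factor $m$ up to sampling error, a polynomial-time construction on finite domains, and an oracle-efficient learner that retains a $1-\gamma$ fraction of the power, up to sampling error, with factor $O(m\log(1/\gamma))$.
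\end{abstract}

\section{Introduction}
Complete labels are costly, and in screening or fault detection the class of greatest concern may have no verified example at all. Positive--unlabeled (PU) learning treats the two-class form of this situation: one class is labeled, and the other appears only inside an unlabeled pool~\cite{elkannoto,duplessis,bekker}.

In the multi-class form, MPU~\cite{xu,shu}, labels are available for $m=k-1$ \emph{observed classes}. The pool mixes them with a $k$-th \emph{unobserved class}, which may itself merge many categories. Zhang, Li, Hua and Yang~\cite{source} cast MPU as the task of separating the observed classes from this remainder. Their cost matrix charges for assigning an observed class to class $k$ and ignores confusions among observed classes. We call it the \emph{detection cost}.

The central obstacle is the vector of class priors. Unbiased risk estimators take it as input, and the excess-risk bound of~\cite{source} has a term proportional to its error. The priors, however, are not determined by the distributions of the data. Methods that estimate them consistently rely on additional identifiability assumptions~\cite{sanderson,garg}.

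With one observed class there is a way around this. Blanchard, Lee and Scott~\cite{bls} showed that the most powerful test of the observed class against the pool is also most powerful against the unobserved class. Under a budget on false rejections, the prior is therefore not needed. To our knowledge, no counterpart was known for several observed classes.

This paper supplies the counterpart. Suppose that an oracle knows the priors and keeps the risk on every observed class below $\alpha$. We ask by what factor this budget must grow before a classifier that does not know the priors can detect class $k$ as often as the oracle, whatever the priors are. We call this factor the \emph{price}.

\begin{itemize}
\item \textbf{The exact price.} For the detection cost and $\alpha\le1/m$, the price is exactly $m$. The upper bound holds for all distributions. The lower bound holds even if the observed priors are nearly equal and the unobserved class is irreducible. The reduction of~\cite{bls} can fail completely at $m=2$.
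\item \textbf{All cost matrices.} For small $\alpha$, the price is determined up to a factor of six by the zero pattern of the cost matrix. For the 0--1 cost it tends to $2-1/m$ as $\alpha\to0$. Ignoring confusions among observed classes thus raises the worst-case price from about $2$ to $m$.
\item \textbf{Learning and computation.} For the detection cost and classes of VC dimension $d$, the factor $m$ is attained up to a sampling error governed by $d+k^2\log n$, where $n$ is the largest sample size. No prior error appears in the bound. On finite domains the construction takes polynomial time, up to an arbitrarily small additive slack in the budgets. A second learner is oracle-efficient and has a logarithmically larger factor.
\end{itemize}

The criterion throughout is class-wise. The prior-weighted error cannot in general be minimized without priors, even when $m=1$~\cite{mansouri}. The paper is theoretical and reports no experiments.

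Section~\ref{sec:prelim} reviews the background. Section~\ref{sec:approach} defines the price and states the main theorem. Section~\ref{sec:analysis} gives lower bounds, general costs and the estimation error bound. Section~\ref{sec:alg} presents the efficient constructions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $P\varphi=\int\varphi\,dP$, and $\delta_x$ for the point mass at $x$. A \emph{test} is a measurable $\varphi:\X\to[0,1]$, read as the probability of rejecting a point, that is, of predicting class $k$. A \emph{classifier} $f=(f_1,\dots,f_k)$ maps $\X$ measurably to the probability simplex.

\subsection{Positive and Unlabeled Learning}
Risk rewriting expresses an expectation over the unobserved class as an expectation over the pool, minus prior-weighted expectations over the observed classes~\cite{duplessis,xu}. Non-negative corrections~\cite{kiryo,source} and modified losses~\cite{shu} stabilize the resulting objectives. All of these methods require the priors. The unobserved class is called \emph{irreducible} if no positive multiple of a mixture of observed classes can be subtracted from it without making it negative. For $m=1$, this condition identifies the prior~\cite{bls}.

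\subsection{Neyman--Pearson Classification}
Neyman--Pearson classification maximizes the detection rate of one class under a budget on the error for another~\cite{scottnowak}. Distribution-free rates are known when both classes can be sampled~\cite{kalan}. A multi-class version with noisy labels is treated in~\cite{zhangtianli}, where a density-ratio model identifies the clean distributions. We place no model on the distributions.

\subsection{Cost-Sensitive Learning}
A cost matrix~\cite{elkan} assigns the cost $C_{ij}\ge0$ to predicting $j$ on class $i$. Only the observed rows $i\le m$ are needed here. As in~\cite{source}, we take $C_{ii}=0$ and $C_{ik}=1$. A label $j$ is \emph{free} for class $i$ if $C_{ij}=0$.

\begin{definition}
The \emph{cover number} $\tau(C)$ is the least size of a set of labels that contains a free label for every observed class.
\end{definition}

A \emph{superclass cost} partitions the observed classes into groups. It has $C_{ij}=0$ if $i$ and $j$ lie in the same group, and $C_{ij}=1$ otherwise. Its cover number is the number of groups. One group gives the detection cost, and $m$ singleton groups give the 0--1 cost.

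\section{The Proposed Approach}\label{sec:approach}
\subsection{Data Generation Process}
Labeled data of class $i\le m$ are drawn from $P_i$. The pool is drawn from
\[
P_u=\sum_{i=1}^{m}\pi_iP_i+\pi_kP_k ,\qquad \pi_k>0 .
\]
Even unlimited data reveal only the \emph{instance} $(P_1,\dots,P_m,P_u)$. A vector $\pi\in[0,1]^m$ is \emph{compatible} with the instance if $\pi_k:=1-\sum_{i\le m}\pi_i>0$ and
\[
\nu_\pi:=P_u-\sum_{i=1}^m\pi_iP_i
\]
is a non-negative measure. Each compatible $\pi$ is a possible ground truth, with $P_k=\nu_\pi/\pi_k$. Let $K$ be the set of compatible vectors.

\subsection{Cost-Sensitive Risk and the Price of Priors}
The risk of $f$ on an observed class $i$ is
\[
\R_i(f)=\sum_{j=1}^kC_{ij}\,P_if_j .
\]
We call $f$ \emph{$\alpha$-feasible} if $\R_i(f)\le\alpha$ for all $i\le m$. Its \emph{power} is $P_kf_k=\nu_\pi f_k/\pi_k$. Feasibility depends only on the instance, whereas power depends on $\pi$. Fix $\alpha\in(0,1)$. An oracle that knows $\pi$ attains
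\[
b(\pi)=\max\{\nu_\pi f_k:\ f\text{ is $\alpha$-feasible}\}.
\]

\begin{definition}
A classifier $f$ is \emph{dominating} if $\nu_\pi f_k\ge b(\pi)$ for every $\pi\in K$. The \emph{price} $\Lambda(C,\alpha)$ is the infimum of all $L$ such that every instance with an $\alpha$-feasible classifier has a dominating $L\alpha$-feasible classifier.
\end{definition}

For the detection cost only the test $\varphi=f_k$ matters, and $\R_i=P_i\varphi$. In this notation, the reduction of~\cite{bls} says that the price is $1$ when $m=1$.

Classifiers form a weak-$*$ compact convex subset of $L^\infty(P_u+\sum_iP_i)^k$, on which all the integrals above are continuous and linear. Hence the maxima are attained, and the sets of integral vectors used below are compact and convex. We use this without further comment.

\subsection{Failure of the Binary Reduction}
The natural extension of~\cite{bls} rejects as much of the pool as the budgets allow. It can fail at every budget.

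\begin{proposition}\label{prop:fail}
Let $m=2$ and use the detection cost. There is an MPU problem in which the oracle has power $1$, while for every $\alpha'\in(0,1)$ the only maximizer of $P_u\varphi$ subject to $P_1\varphi,P_2\varphi\le\alpha'$ is the constant test $\alpha'$.
\end{proposition}
\begin{IEEEproof}
Take $P_1=\alpha\delta_x+(1-\alpha)\delta_z$, $P_2=\delta_z$ and $P_3=\delta_x$, with $0<\pi_3<\pi_2\alpha/(1-\alpha)$. The oracle rejects $x$ and has power $1$. Moreover,
\[
P_u=\Bigl(\pi_1+\frac{\pi_3}{\alpha}\Bigr)P_1+\Bigl(\pi_2-\frac{\pi_3(1-\alpha)}{\alpha}\Bigr)P_2 .
\]
The two coefficients are positive and sum to one. So $P_u\varphi\le\alpha'$, with equality only if both constraints are tight. This forces $\varphi\equiv\alpha'$.
\end{IEEEproof}

Here the pool is itself a mixture of the observed classes. A prior estimator that explains as much of the pool as possible will therefore report that no unobserved class exists.

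\subsection{A Classifier That Needs No Priors}
We do not select a prior vector. We instead satisfy all compatible vectors at once. Associate with a test the vector
\[
y(\varphi)=(P_u\varphi,P_1\varphi,\dots,P_m\varphi)\in\mathbb{R}^{1+m}.
\]
Matching the oracle for one $\pi$ confines $y(\varphi)$ to a halfspace. Any $s$ oracles can be matched by the pointwise maximum of their tests, at $s$ times the budget. The next two lemmas pass from $m$ oracles to all of them.

\begin{lemma}\label{lem:helly}
Let $Y\subset\mathbb{R}^{1+m}$ be nonempty, compact and convex. Suppose that $\ell$ linearly independent linear functionals of $(y_1,\dots,y_m)$ are constant on $Y$. Consider any family of halfspaces
\[
H_\pi=\Bigl\{y:\ y_u-\sum_{i\le m}\pi_iy_i\ge b(\pi)\Bigr\}.
\]
If every $m-\ell+1$ of them, not necessarily distinct, have a common point in $Y$, then all of them do.
\end{lemma}

Rejecting more never lowers the power. We can therefore pad a test until chosen functionals take prescribed values.

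\begin{lemma}\label{lem:pad}
Let $Q_1,\dots,Q_\ell$ be probability measures. Let $D_a\ge0$ satisfy $\sum_aD_a\le1$ and $Q_aD_a\ge1-\eta$, where $0\le\eta<1/2$. Let $\rho_1,\dots,\rho_\ell\le\rho$, and suppose that $W=\rho/(1-2\eta)\le1$. If a test $\varphi$ has $Q_a\varphi\le\rho_a$ for all $a$, then some test $\varphi'$ satisfies
\[
\varphi\le\varphi'\le\varphi+W,\qquad Q_a\varphi'=\rho_a+\eta W\quad\text{for all }a .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Use the detection cost.
\begin{enumerate}
\item[(a)] Every instance has a dominating test $\varphi$ with $P_i\varphi\le m\alpha$ for all $i\le m$.
\item[(b)] Suppose that the observed classes are partitioned into nonempty groups $G_1,\dots,G_\ell$. Suppose that functions $D_a\ge0$ satisfy $\sum_aD_a\le1$ and $P_iD_a\ge1-\eta$ for $i\in G_a$. Put $s=m-\ell+1$. If $s\alpha\le1-2\eta$, then some dominating test satisfies
\[
P_i\varphi\le\frac{1-\eta}{1-2\eta}\,s\alpha\qquad\text{for all }i\le m .
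\]
\end{enumerate}
\end{theorem}
The lemmas and the theorem are proved in Appendix I.

\begin{remark}
Part (b) shows when the price is low. If some classifier recognizes each observed class with error at most $\eta$, and $\alpha\le1-2\eta$, then the factor $(1-\eta)/(1-2\eta)$ suffices for any $m$. Nothing is assumed about the unobserved class.
\end{remark}

\section{Theoretic Analysis}\label{sec:analysis}
\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $C$ be any cost matrix, and put $r=m-\tau(C)+1$. Let $\alpha\le1/r$ and $L,\xi>0$. There are an instance on $k$ points and $r$ compatible prior vectors with the following properties.
\begin{enumerate}
\item[(a)] Under each vector, $P_k$ is irreducible, the observed priors are within a factor $3$ of one another, and the oracle has power at least $1-\xi$.
\item[(b)] Every $L\alpha$-feasible classifier has power at most $L/r+\xi$ under at least one of the vectors.
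\end{enumerate}
In particular, $\Lambda(C,\alpha)\ge r$.
\end{theorem}
The proof is in Appendix II. Combining it with Theorem~\ref{thm:main}(a), and scaling the dominating test by $L/m$, gives the complete trade-off.

\begin{corollary}
For the detection cost and $\alpha\le1/m$, we have $\Lambda(C,\alpha)=m$. With budget $L\alpha$, where $0<L\le m$, the largest fraction of the oracle's power that can be guaranteed without priors is exactly $L/m$.
\end{corollary}

\paragraph*{Discussion}
The unobserved class is rare in the instances of Theorem~\ref{thm:lower}. This is necessary for a large loss of power at small $\alpha$. Indeed, a feasible classifier that maximizes $P_uf_k$ loses at most $\alpha(1-\pi_k)/\pi_k$ in power, because the observed classes contribute at most $(1-\pi_k)\alpha$ to $P_uf_k$. That bound says nothing once $\pi_k\le\alpha/(1+\alpha)$. Theorem~\ref{thm:main} holds for every $\pi_k$ and loses no power.

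\subsection{The Price of a General Cost Matrix}
Let $\theta\in(0,1]$ be the smallest positive entry in the observed rows of $C$.

\begin{theorem}\label{thm:costs}
Put $\tau=\tau(C)$ and $r=m-\tau+1$.
\begin{enumerate}
\item[(a)] For every cost matrix and $\alpha\le\min\{1/r,\theta/4\}$,
\[
r\le\Lambda(C,\alpha)\le6r-3 .
\]
\item[(b)] For a superclass cost and $\alpha\le1/(m+2)$,
\[
r\le\Lambda(C,\alpha)\le r+1-\frac1\tau+\frac{r\alpha}{1-2\alpha}.
\]
\item[(c)] For the 0--1 cost and $\alpha\le1/(m+2)$,
\[
2-\frac1m\le\Lambda(C,\alpha)\le2-\frac1m+\frac{\alpha}{1-2\alpha}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix III. The mechanism is as follows. When the cost forces a feasible classifier to tell classes apart, that classifier supplies the functions $D_a$ of Lemma~\ref{lem:pad}. Each such function removes one dimension from the problem.

\subsection{Estimation Error Bound}
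For the rest of the paper we use the detection cost. Let $\HH$ be a class of $\{0,1\}$-valued tests with VC dimension $d\ge1$, subject to the usual measurability conditions. We use the following standard bound, which follows from symmetrization, contraction and chaining~\cite[Sec.~3]{bbl}. There is a universal constant $c$ such that, for any fixed test $w$ and $N$ independent draws from any $P$, with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\sup_{h\in\HH}\bigl|(\hat P-P)(hw)\bigr|\le c\sqrt{\frac{d+\ln(1/\delta)}{N}} .
\end{equation}

Draw $2n_j$ points from each source $j\in\{1,\dots,m,u\}$, and split each sample in half. With $n=\max_jn_j$, put
\begin{align*}
\varepsilon_j&=c\sqrt{\frac{d+\ln(2k/\delta)}{n_j}},\\
\zeta_j&=\sqrt{\frac{k^2\ln(n+1)+\ln(8k/\delta)}{2n_j}} .
\end{align*}
Write $\varepsilon(\pi)=\varepsilon_u+\sum_{i\le m}\pi_i\varepsilon_i$, and define $\zeta(\pi)$ likewise. Hats denote empirical versions. The learner has three steps.
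\begin{enumerate}
\item \textbf{Candidates.} On the first halves, discard every $h\in\HH$ with $\hat P_ih>\alpha+\varepsilon_i$ for some $i\le m$. Among the rest, keep one test for each value of $\hat y(h)$. Call the resulting finite set $\HH'$. Let $\GG$ consist of the constant $1$ and all pointwise maxima of $m$ members of $\HH'$, with repetition allowed.
\item \textbf{Plausible priors.} On the second halves, let $\hat K$ be the set of $\pi\ge0$ with $\sum_i\pi_i\le1$ such that
\[
\hat\nu_\pi g\ge\hat\nu_\pi h-2\zeta(\pi)
\]
for all $g\in\GG$ and $h\in\HH'$ with $g\ge h$.
\item \textbf{Output.} Again on the second halves, return any $\psi\in\conv\GG$ such that
\begin{align*}
\hat P_i\psi&\le L_i:=m(\alpha+2\varepsilon_i)+\zeta_i &&(i\le m),\\
\hat\nu_\pi\psi&\ge\hat b(\pi):=\max_{h\in\HH'}\hat\nu_\pi h-2\zeta(\pi)&&(\pi\in\hat K).
\end{align*}
If $\HH'$ is empty or no such $\psi$ exists, return $0$.
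\end{enumerate}

\begin{theorem}\label{thm:sample}
With probability at least $1-\delta$, the output satisfies
\[
P_i\psi\le m(\alpha+2\varepsilon_i)+2\zeta_i\qquad(i\le m),
\]
and, for every compatible $\pi$ and every $\alpha$-feasible $h\in\HH$,
\[
P_k\psi\ge P_kh-\frac{2\varepsilon(\pi)+4\zeta(\pi)}{\pi_k}.
\]
\end{theorem}
The proof is in Appendix IV.

\paragraph*{Discussion}
With known priors, constrained maximization of $\hat\nu_\pi h$ has risk $\alpha+2\varepsilon_i$ and loses $2\varepsilon(\pi)/\pi_k$ in power, by~\eqref{eq:vc}. Without priors, the risk bound is multiplied by $m$, and the only other change is the $\zeta$ terms, which do not involve $d$. All sampling terms vanish as the samples grow proportionally, whether or not the priors are identifiable.

\section{Efficient Constructions}\label{sec:alg}
The learner above imposes one constraint for each point of an $m$-dimensional set, and we do not claim that it is efficient. The next two constructions never search over priors.

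\subsection{One Ranking for All Budgets}
Let $\X$ be finite, with the instance given explicitly. Fix a probability vector $\lambda$, and put $Q=\sum_i\lambda_iP_i$. For $Q(x)>0$, define
\[
v(x)=\frac{(P_1(x),\dots,P_m(x))}{Q(x)},\qquad u(x)=\frac{P_u(x)}{Q(x)} .
\]
For a nonempty set $S$ of such points, consider the following linear program. Its variables are probability vectors $\mu$ and $\omega^x$, $x\in S$, on $S$. Its constraints are, for every $x\in S$,
\begin{equation}\label{eq:lp}
\begin{aligned}
\mu v&=\tfrac1m v(x)+\bigl(1-\tfrac1m\bigr)\,\omega^xv,\\
\mu u&\ge\tfrac1m u(x)+\bigl(1-\tfrac1m\bigr)\,\omega^xu .
\end{aligned}
\end{equation}
Start from $\psi_0=\mathbf 1\{Q=0\}$. At time $t$, let $S=\{x:\psi_t(x)<1\}$, take a solution $\mu$ of~\eqref{eq:lp}, and raise $\psi_t(x)$ at rate $\mu(x)/Q(x)$. Recompute $\mu$ whenever $S$ shrinks.

\begin{theorem}\label{thm:rank}
On a finite domain, this procedure is well defined and solves at most $|\X|$ linear programs of size polynomial in $|\X|$ and $m$. The tests $\psi_t$, $0\le t\le1$, increase with $t$ and satisfy $Q\psi_t=t$. For every compatible $\pi$ and every $\alpha\le1/m$,
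\begin{equation}\label{eq:roc}
P_k\psi_{m\alpha}\ge\max\{P_k\varphi:\ Q\varphi\le\alpha\}.
\end{equation}
Moreover, for $\alpha\le1/m$ and $\xi\in(0,1)$, averaging $O(\xi^{-2}\log k)$ runs with different $\lambda$ gives a dominating test $\psi$ with $P_i\psi\le m\alpha+\xi$ for all $i\le m$.
\end{theorem}
The proof is in Appendix V.

\begin{remark}
The nested tests form one randomized ranking of $\X$. Its area under the ROC curve against $Q$ is $\mathrm{AUC}=\int_0^1P_k\psi_t\,dt$. Let $\mathrm{AUC}^*$ be the area of the optimal ranking for the true $P_k$. Integrating~\eqref{eq:roc} gives $1-\mathrm{AUC}\le m(1-\mathrm{AUC}^*)$ for every compatible prior vector.
\end{remark}

\subsection{An Oracle-Efficient Learner}
Now let $\X$ be arbitrary. Assume an optimization oracle that, given real weights on the sample points, maximizes the weighted sum of $\varphi\in\conv\HH$ subject to upper bounds on $\hat P_i\varphi$. This is the cost-sensitive problem that one solves when the priors are known.

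A \emph{$2$-spanner} of a compact set in $\mathbb{R}^k$ is a subset of at most $k$ points, such that every point of the set is a linear combination of them with coefficients in $[-2,2]$. Awerbuch and Kleinberg~\cite{ak} compute one with $O(k^2\log k)$ linear optimizations over the set. Their statement assumes that the set spans $\mathbb{R}^k$. Otherwise, one first finds its span with $O(k^2)$ optimizations.

Fix $\gamma\in(0,1/2]$, and put $T=\lceil2k\ln(1/\gamma)\rceil$ and
\[
\varepsilon_j=c\sqrt{\frac{d+\ln(2kT/\delta)}{n_j}} .
\]
Start from $\psi_0=0$. In round $t=1,\dots,T$, draw $n_j$ fresh points from each source $j$ and do the following.
\begin{enumerate}
\item Put $w=1-\psi_{t-1}$ and
\[
F=\{\varphi\in\conv\HH:\ \hat P_i\varphi\le\alpha+\varepsilon_i\text{ for all }i\le m\}.
\]
\item Find $\varphi_1,\dots,\varphi_p\in F$, $p\le k$, whose vectors $\hat y(w\varphi_l)$ form a $2$-spanner of $\{\hat y(w\varphi):\varphi\in F\}$. If $F$ is empty, take $p=0$.
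\item Put $\bar\varphi=\frac1k\sum_l\varphi_l$ and $\psi_t=\psi_{t-1}+w\bar\varphi$.
\end{enumerate}

\begin{theorem}\label{thm:oracle}
This learner makes $O(k^3\log k\,\log(1/\gamma))$ oracle calls. With probability at least $1-\delta$, it satisfies $P_i\psi_T\le T(\alpha+2\varepsilon_i)$ for all $i\le m$, and
\[
P_k\psi_T\ge(1-\gamma)P_kh-\frac{(2k+1)\,\varepsilon(\pi)}{\pi_k}
\]
for every compatible $\pi$ and every $\alpha$-feasible $h\in\HH$.
\end{theorem}
The proof, in Appendix VI, combines the spanner property with the classical analysis of greedy coverage~\cite{nwf}.

\section{Conclusion}\label{sec:concl}
Under class-wise budgets, MPU learning needs neither known nor identifiable priors. For the detection cost and $\alpha\le1/m$, doing without them costs exactly a factor $m$ in the budget. For other costs and small $\alpha$, the factor is governed by the cover number of the cost matrix.

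Three questions remain open. For superclass costs with $1<\tau<m$, our bounds leave an additive gap of less than one as $\alpha\to0$. We do not know whether the $k^2$ term in Theorem~\ref{thm:sample} is necessary. We also do not know whether the logarithm in the budget of Theorem~\ref{thm:oracle} can be removed.

\section*{Appendix I\\Proof of Theorem~\ref{thm:main}}
\textbf{Proof of Lemma~\ref{lem:helly}.}
Let $E\supset Y$ be the affine subspace on which the $\ell$ functionals take their values on $Y$. It has dimension $s=m-\ell+1$ and is invariant under changes of $y_u$. Helly's theorem~\cite{matousek} states that finitely many convex sets in $\mathbb{R}^s$ have a common point if every $s+1$ or fewer of them do.

Apply it to $Y$ and finitely many of the sets $H_\pi\cap E$. A subfamily that includes $Y$ has at most $s$ halfspaces, so it has a common point by hypothesis. A subfamily that omits $Y$ contains every point of $E$ with $y_u$ large enough and the other coordinates fixed. Thus the closed sets $H_\pi\cap Y$ have the finite intersection property, and compactness finishes the proof. \hfill$\square$

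\medskip
\textbf{Proof of Lemma~\ref{lem:pad}.}
For $w\in[0,W]^\ell$, define the test
\[
\varphi_w=\varphi+(1-\varphi)\sum_aw_aD_a .
\]
It satisfies $\varphi\le\varphi_w\le\varphi+W$. If $w_a=0$, then
\[
Q_a\varphi_w\le\rho_a+W\,Q_a(1-D_a)\le\rho_a+\eta W .
\]
If $w_a=W$, then $\varphi_w\ge WD_a$, and hence
\[
Q_a\varphi_w\ge W(1-\eta)=\rho+\eta W\ge\rho_a+\eta W .
\]
The Poincar\'e--Miranda theorem~\cite{kulpa} states that a continuous map on a cube has a zero if its $a$-th component is non-positive on the lower $a$-th face and non-negative on the upper one, for every $a$. Apply it to $w\mapsto(Q_a\varphi_w-\rho_a-\eta W)_a$. \hfill$\square$

\medskip
We also need to pass from average budgets to class-wise budgets.

\begin{lemma}\label{lem:sep}
Let $Z\subset\mathbb{R}^m$ be compact and convex, and let $L\in\mathbb{R}^m$. Suppose that for every probability vector $\lambda$ with positive entries, some $z\in Z$ has $\lambda\cdot z\le\lambda\cdot L$. Then some $z\in Z$ has $z\le L$ coordinatewise.
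\end{lemma}
\begin{IEEEproof}
Otherwise $Z$ is strictly separated from $L-\mathbb{R}^m_+$ by a nonzero $\lambda\ge0$. By compactness, $\min_{z\in Z}\lambda\cdot(z-L)>0$ persists after a small perturbation that makes all entries of $\lambda$ positive.
\end{IEEEproof}

\textbf{Proof of the theorem.}
We prove (b) first. Put $W=s\alpha/(1-2\eta)\le1$ and
\[
t=s\alpha+\eta W=\frac{1-\eta}{1-2\eta}\,s\alpha .
\]
Fix a positive probability vector $\lambda$, and let
\begin{equation}\label{eq:Qa}
\Lambda_a=\sum_{i\in G_a}\lambda_i,\qquad Q_a=\frac1{\Lambda_a}\sum_{i\in G_a}\lambda_iP_i .
\end{equation}
Let $Y=\{y(\varphi):Q_a\varphi=t\text{ for all }a\}$. The $\ell$ functionals involve disjoint sets of coordinates, so they are linearly independent.

Take $\pi^1,\dots,\pi^s\in K$, with oracle tests $\varphi^1,\dots,\varphi^s$. Their maximum $\varphi$ has $Q_a\varphi\le s\alpha$. Lemma~\ref{lem:pad} gives $\varphi'\ge\varphi$ with $y(\varphi')\in Y$. Since $\nu_{\pi^l}$ is non-negative,
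\[
\nu_{\pi^l}\varphi'\ge\nu_{\pi^l}\varphi^l=b(\pi^l)\qquad(l\le s).
\]
By Lemma~\ref{lem:helly}, some dominating test has $Q_a\varphi=t$ for all $a$. This test satisfies $\sum_i\lambda_iP_i\varphi=t$.

The vectors $(P_i\varphi)_{i\le m}$ of dominating tests form a compact convex set. Lemma~\ref{lem:sep} therefore gives a dominating test with $P_i\varphi\le t$ for all $i$.

For (a), if $m\alpha>1$, take $\varphi\equiv1$. Otherwise apply (b) with $\ell=1$, $D_1\equiv1$ and $\eta=0$. \hfill$\square$

\section*{Appendix II\\Proof of Theorem~\ref{thm:lower}}
Take a minimum cover $j_1,\dots,j_\tau$. Assign each observed class to a label of the cover that is free for it. By minimality, this gives nonempty groups $G_1,\dots,G_\tau$. Choose a representative $i_a\in G_a$. Let $J$ be the set of the other $m-\tau$ observed classes, and let $i(j)$ be the representative of the group of $j\in J$.

The domain consists of $z_1,\dots,z_\tau$ and the $r$ points $x_l$, $l\in J\cup\{0\}$. Take $\sigma\in(0,\alpha)$ with $\sigma\max_{i,j}C_{ij}\le\alpha$, and put $\beta=\alpha-\sigma$. Define
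\begin{align*}
P_{i_1}&=\beta\sum_l\delta_{x_l}+(1-r\beta)\delta_{z_1},\\
P_{i_a}&=\delta_{z_a}&&(a\ge2),\\
P_j&=(1-\sigma)P_{i(j)}+\sigma\delta_{x_j}&&(j\in J),\\
P_u&=\frac{\sum_{i\le m}P_i+\sigma^2\delta_{x_0}}{m+\sigma^2}.
\end{align*}

\textbf{The compatible priors.}
In ground truth $0$, the observed priors are equal and $P_k=\delta_{x_0}$. For $j\in J$, substitute
\[
P_j=\tfrac12P_j+\tfrac{1-\sigma}2P_{i(j)}+\tfrac\sigma2\delta_{x_j}
\]
into $P_u$. This gives ground truth $j$. Its observed priors are proportional to numbers in $[1/2,3/2]$, and
\[
P_k=\frac{\delta_{x_j}+2\sigma\delta_{x_0}}{1+2\sigma}.
\]
In every ground truth, $P_k$ vanishes on all the points $z_a$. Each observed class has positive mass on one of them, because $r\beta<1$. Hence $P_k$ is irreducible.

\textbf{The oracle.}
In ground truth $l$, reject $x_l$. Label the other points $x_{l'}$ with $j_1$, and label each $z_a$ with $j_a$. A class in $G_1$ has risk at most $\beta+\sigma=\alpha$. Any other class has risk at most $\sigma\max C_{ij}\le\alpha$. The power is at least $1/(1+2\sigma)$.

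\textbf{Classifiers without priors.}
If $f$ is $L\alpha$-feasible, then
\[
\beta\sum_lf_k(x_l)\le\R_{i_1}(f)\le L\alpha .
\]
So $f_k(x_l)\le L\alpha/(r\beta)$ for some $l$. In ground truth $l$, the power of $f$ is at most $L\alpha/(r\beta)+2\sigma$. Taking $\sigma$ small proves (a) and (b). If $L<r$ and $\xi$ is small, no $L\alpha$-feasible classifier is dominating. \hfill$\square$

\section*{Appendix III\\Proof of Theorem~\ref{thm:costs}}
The lower bounds in (a) and (b) follow from Theorem~\ref{thm:lower}. For the upper bounds, fix an instance and an $\alpha$-feasible classifier $f^\circ$.

\textbf{Upper bound in (a).}
Join two observed classes if they share a free label. Take a maximal matching in this graph, with $q$ edges. One label for each matched pair and one for each unmatched class form a cover, so $\tau\le m-q$. The set $I$ of unmatched classes has $m-2q$ members, and no two of them share a free label. Put
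\[
s=m-|I|+1=2q+1\le2r-1 .
\]
Let $\eta=\alpha/\theta\le1/4$ and $W=s\alpha/(1-2\eta)\le2s\alpha$. If $W>1$, always rejecting is dominating and has risk $1<2s\alpha$. Assume therefore that $W\le1$.

For $i\in I$, let $D_i$ be the sum of $f^\circ_j$ over the labels $j$ that are free for $i$. Then $\sum_{i\in I}D_i\le1$. Every other label costs class $i$ at least $\theta$, so $P_iD_i\ge1-\eta$. Let $Y$ be the set of vectors $y(f_k)$, where $f$ is $(s\alpha+W)$-feasible and $P_if_k=s\alpha+\eta W$ for all $i\in I$.

Take $s$ compatible vectors, with oracle classifiers $f^1,\dots,f^s$. Since $C_{ik}=1$, the test $\varphi=\max_lf^l_k$ has $P_i\varphi\le s\alpha$. Pad it to $\varphi'$ by Lemma~\ref{lem:pad}, using the measures $P_i$, $i\in I$. If $I$ is empty, take $\varphi'=\varphi$. Define
\[
f_k=\varphi',\qquad f_j=\frac{1-\varphi'}{1-f^1_k}\,f^1_j\quad(j\le m),
\]
with $f_j=0$ where $f_k^1=1$. Then $f$ is a classifier and $f_j\le f_j^1$ for $j\le m$. For every observed class $i$,
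\[
\R_i(f)\le W+\sum_{l=1}^sP_if^l_k+\bigl(\R_i(f^1)-P_if^1_k\bigr)\le W+s\alpha .
\]
Thus $y(f_k)\in Y$, and $f$ matches all $s$ oracles. Lemma~\ref{lem:helly}, with $\ell=|I|$, gives a dominating classifier of risk at most $s\alpha+W\le3s\alpha\le(6r-3)\alpha$.

\medskip
\textbf{Upper bound in (b).}
Let $G_1,\dots,G_\tau$ be the groups. Fix a positive probability vector $\lambda$, and define $\Lambda_a$ and $Q_a$ by~\eqref{eq:Qa}. Put
\[
\rho_a=\max\{Q_af_k:\ f\text{ is $\alpha$-feasible}\}\le\alpha .
\]
The functions $D_a=\sum_{j\in G_a}f^\circ_j$ satisfy $Q_aD_a\ge1-\alpha$. Put $W=r\alpha/(1-2\alpha)\le1$.

The maximum $\varphi$ of any $r$ oracle tests has $Q_a\varphi\le r\rho_a$. By Lemma~\ref{lem:pad} with $\eta=\alpha$, it can be padded so that $Q_a\varphi'=r\rho_a+\alpha W$ for all $a$. By Lemma~\ref{lem:helly}, some test $\psi$ satisfies these equations and has $\nu_\pi\psi\ge b(\pi)$ for all $\pi\in K$.

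It remains to label the points that $\psi$ does not reject. Choose $a^*$ maximizing $\Lambda_a\rho_a$, and a feasible classifier attaining $\rho_{a^*}$. Replace its rejections by a label in $G_{a^*}$, and call the result $g$. This removes the cost of rejection for the classes in $G_{a^*}$ and changes no other risk. So $g$ never rejects, and
\[
\sum_i\lambda_i\R_i(g)\le\alpha-\Lambda_{a^*}\rho_{a^*}\le\alpha-\frac1\tau\sum_a\Lambda_a\rho_a .
\]
Let $f$ reject with probability $\psi$ and otherwise follow $g$. It is dominating, and
\begin{align*}
\sum_i\lambda_i\R_i(f)&\le\Bigl(r-\frac1\tau\Bigr)\sum_a\Lambda_a\rho_a+\alpha W+\alpha\\
&\le\Bigl(r+1-\frac1\tau+W\Bigr)\alpha .
\end{align*}
Apply Lemma~\ref{lem:sep} to the risk vectors of dominating classifiers.

\medskip
\textbf{Part (c).}
The upper bound is (b) with $\tau=m$. For the lower bound, take points $z,x_1,\dots,x_m$, and put
\[
P_i=(1-\alpha)\delta_{x_i}+\alpha\delta_z .
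\]
In ground truth $j$, let $P_k=\delta_{x_j}$. Let the priors be proportional to $1/2$ for class $j$, to $1$ for the other observed classes, and to $(1-\alpha)/2$ for class $k$. Then $P_u$ is proportional to
\[
(1-\alpha)\sum_i\delta_{x_i}+\bigl(m-\tfrac12\bigr)\alpha\,\delta_z ,
\]
which does not depend on $j$.

In ground truth $j$, label $z$ with $j$ and each $x_i$ with $i$, except that $x_j$ is rejected with probability $\alpha/(1-\alpha)$. This classifier is $\alpha$-feasible and has power $\alpha/(1-\alpha)$. A dominating $f$ must therefore have $f_k(x_j)\ge\alpha/(1-\alpha)$ for every $j$. Hence
\[
\sum_{i\le m}\R_i(f)\ge m\alpha+\alpha\sum_{i\le m}\bigl(1-f_i(z)\bigr)\ge(2m-1)\alpha .
\]
Some class has risk at least $(2-1/m)\alpha$. \hfill$\square$

\section*{Appendix IV\\Proof of Theorem~\ref{thm:sample}}
By~\eqref{eq:vc}, with probability at least $1-\delta/2$, the first half of each source $j$ estimates $P_jh$ within $\varepsilon_j$ for all $h\in\HH$. Each of the $k$ coordinates of $\hat y(h)$ takes at most $n+1$ values. So $|\HH'|\le(n+1)^k$ and $|\GG|\le2(n+1)^{k^2}$.

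The set $\GG$ is independent of the second halves. By Hoeffding's inequality, with probability at least $1-\delta/2$, the second half of each source $j$ estimates $P_jg$ within $\zeta_j$ for all $g\in\GG$, and hence for all $g\in\conv\GG$. Assume that both events hold.

Every $\alpha$-feasible $h\in\HH$ survives the discarding in Step 1. It thus has a representative $h'\in\HH'$ with $|P_jh'-P_jh|\le2\varepsilon_j$ for all $j$. In particular, if $\HH'$ is empty, the output $0$ satisfies the theorem. Assume that $\HH'$ is not empty. From now on, hats refer to the second halves.

\textbf{Compatible priors are plausible.}
Let $\pi\in K$ and $g\ge h$, with $g\in\GG$ and $h\in\HH'\subset\GG$. Then $\nu_\pi g\ge\nu_\pi h$, and each side is estimated within $\zeta(\pi)$. Hence $K\subset\hat K$.

\textbf{Step 3 is feasible.}
By the definition of $\hat K$, we have $\hat\nu_\pi1\ge\hat b(\pi)$ for all $\pi\in\hat K$. Call $\psi\in\conv\GG$ \emph{good} if $\hat\nu_\pi\psi\ge\hat b(\pi)$ for all $\pi\in\hat K$. Fix a positive probability vector $\lambda$. We claim that some good $\psi$ has $\sum_i\lambda_i\hat P_i\psi\le\lambda\cdot L$.

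If $\lambda\cdot L\ge1$, take $\psi=1$. Otherwise, put
\[
Y=\Bigl\{\hat y(\psi):\ \psi\in\conv\GG,\ \sum_i\lambda_i\hat P_i\psi=\lambda\cdot L\Bigr\}.
\]
Take $\pi^1,\dots,\pi^m\in\hat K$. Let $h_l\in\HH'$ maximize $\hat\nu_{\pi^l}h$, and put $g=\max_lh_l$. By the definition of $\hat K$, we have $\hat\nu_{\pi^l}g\ge\hat b(\pi^l)$ for every $l$. Also $P_ih_l\le\alpha+2\varepsilon_i$, so $\hat P_ig\le L_i$.

A suitable convex combination of $g$ and $1$ therefore has its vector in $Y$ and satisfies all $m$ inequalities. Lemma~\ref{lem:helly}, with $\ell=1$, proves the claim. Lemma~\ref{lem:sep}, applied to the good tests, then gives a solution of Step 3.

\textbf{The guarantees.}
We have $P_i\psi\le L_i+\zeta_i$, which is the first bound. For $\pi\in K$ and a feasible $h$ with representative $h'$,
\begin{align*}
\nu_\pi\psi&\ge\hat\nu_\pi\psi-\zeta(\pi)\ge\hat\nu_\pi h'-3\zeta(\pi)\\
&\ge\nu_\pi h'-4\zeta(\pi)\ge\nu_\pi h-2\varepsilon(\pi)-4\zeta(\pi).
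\end{align*}
Divide by $\pi_k$. \hfill$\square$

\section*{Appendix V\\Proof of Theorem~\ref{thm:rank}}
\textbf{The linear program is feasible.}
Since $\lambda\cdot v(x)=1$, the polytope $B=\conv v(S)$ has dimension at most $m-1$. The Minkowski--Radon inequality~\cite{bf} states that a convex body $B$ of dimension $D\ge1$ with centroid $\bar v$ contains $\bar v-(z-\bar v)/D$ for every $z\in B$. By convexity, for each $x\in S$ there is a probability vector $\omega^x$ on $S$ with
\[
\bar v=\tfrac1mv(x)+\bigl(1-\tfrac1m\bigr)\,\omega^xv .
\]
This is trivial if $B$ is a point. Let $\mu$ maximize $\mu u$ subject to $\mu v=\bar v$. The vector $\frac1m\delta_x+(1-\frac1m)\omega^x$ satisfies the same constraint, so~\eqref{eq:lp} holds.

The total rate $\frac{d}{dt}Q\psi_t$ equals $1$, and each phase removes a point from $S$. This gives $Q\psi_t=t$ and the bound on the number of programs.

\textbf{The ROC inequality.}
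Fix $\pi\in K$. On $\{Q>0\}$, put
\[
\vartheta(x)=\frac{\nu_\pi(x)}{Q(x)}=u(x)-\pi\cdot v(x)\ge0 .
\]
By~\eqref{eq:lp} and $\omega^x\vartheta\ge0$, the right derivative of $G(t)=\nu_\pi\psi_t$ satisfies
\begin{equation}\label{eq:rate}
G'_+(t)=\mu\vartheta\ge\frac1m\max_{x\in S}\vartheta(x).
\end{equation}
Let $V(a)=\max\{\nu_\pi\varphi:Q\varphi\le a\}$. An optimal test rejects $\{Q=0\}$ and then the other points in decreasing order of $\vartheta$. So $V$ is piecewise linear, and every point of $\{Q>0\}$ used by this test has $\vartheta(x)\ge V'_+(a)$.

We have $G(0)=V(0)$. Suppose that $G(t)<V(t/m)$ at some $t<1$. Then $\psi_t$ is not pointwise at least the optimal test of level $t/m$, so that test uses a point of $S$. By~\eqref{eq:rate}, $G'_+(t)\ge V'_+(t/m)/m$.

Thus the continuous, piecewise linear function $G(t)-V(t/m)$ starts at zero and has a non-negative right derivative wherever it is negative. It is therefore never negative, which proves~\eqref{eq:roc}.

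\textbf{Class-wise budgets.}
Every $\alpha$-feasible test has $Q\varphi\le\alpha$. So, for each $\lambda$, the test $\psi_{m\alpha}$ is dominating and has $\sum_i\lambda_iP_i\psi_{m\alpha}=m\alpha$.

Choose $\lambda$ in $N$ successive runs by exponential weights, giving class $i$ the gain $P_i\psi_{m\alpha}\in[0,1]$. The average regret is at most $\sqrt{\ln m/(2N)}$~\cite[Thm.~2.2]{cbl}. The average $\psi$ of the $N$ tests is dominating, and it satisfies $P_i\psi\le m\alpha+\sqrt{\ln m/(2N)}$ for every $i$. \hfill$\square$

\section*{Appendix VI\\Proof of Theorem~\ref{thm:oracle}}
Each of the $T$ rounds computes one spanner, which gives the number of calls. In each round, $w$ is independent of the fresh samples. Apply~\eqref{eq:vc} to every round and source, once with the weight $w$ and once with the weight $1$. With probability at least $1-\delta$, all these deviations are at most $\varepsilon_j$, uniformly over $\conv\HH$. Assume this event.

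Every $\varphi\in F$ has $P_i\varphi\le\alpha+2\varepsilon_i$. Each round therefore adds at most this amount to $P_i\psi_t$, which proves the first bound.

Fix $\pi\in K$ and an $\alpha$-feasible $h\in\HH$, and write $\nu=\nu_\pi$ and $\Delta=\varepsilon(\pi)$. In each round $h\in F$, so
\[
\hat y(wh)=\sum_lc_l\,\hat y(w\varphi_l),\qquad|c_l|\le2 .
\]
Since $\nu(w\varphi_l)\ge0$, it follows that
\begin{align*}
\nu(wh)&\le\sum_lc_l\,\nu(w\varphi_l)+(2k+1)\Delta\\
&\le2k\,\nu(w\bar\varphi)+(2k+1)\Delta .
\end{align*}
Also $\nu(wh)\ge\nu h-\nu\psi_{t-1}$. Put $E_t=\nu h-\nu\psi_t-(2k+1)\Delta$. Then
\[
E_t=E_{t-1}-\nu(w\bar\varphi)\le\Bigl(1-\frac1{2k}\Bigr)E_{t-1}.
\]
As $E_0\le\nu h$, we obtain $E_T\le\gamma\,\nu h$. Divide by $\pi_k$. \hfill$\square$

\end{document}
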